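# The order of sensitivity of parametric vector equilibrium problems with general ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth weak vector equilibrium problems with finitely many variables and parameters, whose bifunction is cone-convex in its second argument. The main result is a theorem of Alexandrov type. It holds for every solid ordering cone in a normed space, at solutions where no constraint is active, provided that the scalarized equations have nonsingular Jacobians. At almost every such boundary point of the graph of the solution map, first-order predictions have error $O(t^{2-\varepsilon})$ for every $\varepsilon>0$. A similar statement holds along the singular strata. In contrast with convex sets, the exponent $2$ can fail almost everywhere on a piece of the boundary, even for a strongly convex quadratic program. For strongly monotone problems with convex constraints and a Slater point, we also determine the finite-dimensional cones for which the second-order contingent derivative of the solution map is nonempty in every tangent direction. For weak perturbation maps of upper images of strongly convex programs, the corresponding cones are exactly the polyhedral ones.

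**Mathematics Subject Classification.** 49J53, 49Q12, 90C29, 90C31.

**Keywords.** Sensitivity analysis, vector equilibrium problem, weak perturbation map, contingent derivative, ordering cone, Alexandrov's theorem.

## 1. Introduction

A derivative of a solution map predicts where solutions go when a parameter moves. How large is the error of this prediction? Can it be corrected by a second-order term? For a smooth nonsingular equation, the implicit function theorem answers both questions. A weak vector equilibrium problem amounts to a convex family of such equations, indexed by a base of the dual ordering cone, and the answers depend on this cone.

Contingent derivatives of perturbation maps were studied by Tanino [19] and Shi [17]. In [11], first-order results were obtained for weak vector equilibrium problems, and in [12] for efficient values and efficient solutions. In [4], Anh gave second-order formulas for weak perturbation maps and for solution maps of set-valued equilibrium problems. They assume second-order proto-differentiability, directional metric subregularity and an error bound of Robinson type for the gap map. Recently, Bao and Cao [5] derived second-order formulas for efficient solutions from an error bound of decisions in terms of values. Both error bounds fail already for the minimization of $x^2$ on $\mathbb R$. For smooth strongly convex programs ordered by an orthant, the Pareto set is a smooth simplex under a rank condition, see [9].

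These results leave open how much second-order sensitivity a smooth problem has when the cone is general. Every convex body is the solution set of a quadratic program with a suitable cone. The natural benchmark is therefore Alexandrov's theorem [3], by which a convex surface is twice differentiable almost everywhere, together with its analogue for singular strata [1]. The extension of the latter to closed sets in [13] concerns points touched by balls, and almost no point of the surface in our Example 5.5 is of this kind.

We prove the following results for smooth, single-valued, cone-convex bifunctions.

1. Let the cone be arbitrary and the scalarized Jacobians nonsingular. Where no constraint is active, the boundary and the singular strata of the graph of the solution map are covered, up to null sets, by countably many $C^{1,\alpha}$ manifolds, for every $\alpha<1$. At almost every such boundary point, first-order predictions have error $O(t^{1+\alpha})$ (Theorem 5.4). Both statements are false for $\alpha=1$ (Example 5.5).
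2. Let the cone be finite dimensional, and consider all strongly monotone problems with convex constraints and a Slater point. Every first-order variation of every solution has a second-order contingent continuation if and only if all proper faces of the cone are polyhedral and the dual base has nonempty second-order tangent sets (Theorem 4.2). This holds for Lorentz cones and fails for semidefinite cones of order at least three.
3. For weak perturbation maps of upper images of strongly convex programs, the same property holds if and only if the finite-dimensional cone is polyhedral (Theorem 3.3). For these programs we also answer the question of Remark 3.12 in [4] by a necessary and sufficient condition (Proposition 3.1).

Section 2 fixes the notation and assumptions. Weak perturbation maps are treated in Section 3 and solution maps in Section 4. Section 5, which is independent of these two sections, contains the main theorem.

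## 2. Preliminaries

Let $X=\mathbb R^m$ and $P=\mathbb R^r$ with $m,r\ge1$, and write $z=(p,x)$. We use $|\cdot|$ for Euclidean norms, $d(x,E)$ for the distance to a set and $\mathcal H^k$ for Hausdorff measure.

Let $Y\neq\{0\}$ be a normed space, $C\subseteq Y$ a closed convex pointed cone with positive dual cone $C^*$, and $e\in\operatorname{int}C$. Put
$$B:=\{\lambda\in C^*\mid\langle\lambda,e\rangle=1\},\qquad \sigma(y):=\max_{\lambda\in B}\langle\lambda,y\rangle .$$
The set $B$ is convex, bounded and weak\* compact, and $\sigma$ is the scalarizing function of [8]. We have $\sigma(y+se)=\sigma(y)+s$, $-C=\{\sigma\le0\}$ and $-\operatorname{int}C=\{\sigma<0\}$. For $E\subseteq Y$, the set $\operatorname{WMin}_CE$ consists of the $y\in E$ with $(E-y)\cap(-\operatorname{int}C)=\emptyset$.

**Definition 2.1** (see [4]). For a set $E$ and $z\in E$, let
$$T_E(z):=\{h\mid\exists t_n\to0^+,\ \exists h_n\to h,\ z+t_nh_n\in E\},$$
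$$T^2_E(z,h):=\{w\mid\exists t_n\to0^+,\ \exists w_n\to w,\ z+t_nh+t_n^2w_n\in E\}.$$
For a set-valued map $F$, the contingent derivatives $DF$ and $D^2F$ are the maps whose graphs are these sets with $E=\operatorname{gr}F$. Replacing "$\exists t_n$" by "$\forall t_n$" gives the adjacent derivative $D^{2(\flat)}F$. If, in addition, the domain components of $w_n$ may be any sequence with the given limit, one gets the lower derivative $D^2_lF$. We say that $F$ has a second-order *proto-derivative* if $D^2F=D^{2(\flat)}F$, and a second-order *semi-derivative* if $D^2F=D^2_lF$.

In finite dimensions, $T_E^2(z,h)\ne\emptyset$ if and only if $\liminf_{t\to0^+}t^{-2}d(z+th,E)<\infty$.

Let $f:X\times X\times P\to Y$, $g:P\times X\to\mathbb R^q$ and $K(p):=\{x\mid g(p,x)\le0\}$, where $q=0$ is allowed. The parametric equilibrium problem (PEP) has the solution map
$$S(p):=\{x\in K(p)\mid f(x,y,p)\notin-\operatorname{int}C\ \text{ for all }y\in K(p)\}.$$
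We always assume the following.

**(A1)** The maps $f$ and $g$ are $C^\infty$, and $f(x,x,p)=0$. The functions $\langle\lambda,f(x,\cdot,p)\rangle$, $\lambda\in B$, and $g_j(p,\cdot)$ are convex. For each $p$ there is $\hat x$ with $g_j(p,\hat x)<0$ for all $j$.

Put
$$a_\lambda(p,x):=\nabla_y\langle\lambda,f(x,y,p)\rangle\big|_{y=x},\qquad \Omega:=\{z\mid g_j(z)<0\text{ for all }j\}.$$
The map $a_\lambda$ is linear in $\lambda$, and its derivatives in $z$ are locally bounded uniformly in $\lambda\in B$. We use one of two further conditions, the second being weaker than the first.

**(A2)** There is $c>0$ with $\langle a_\lambda(p,x)-a_\lambda(p,x'),x-x'\rangle\ge c|x-x'|^2$ for all $\lambda\in B$ and all $p,x,x'$.

**(A2′)** The matrix $\nabla_xa_\lambda(z)$ is invertible whenever $z\in\Omega$, $\lambda\in B$ and $a_\lambda(z)=0$.

If $f(x,y,p)=\psi(p,y)-\psi(p,x)$, we call (PEP) a *vector program*. In this case (A2) means that the functions $\langle\lambda,\psi(p,\cdot)\rangle$ are uniformly strongly convex.

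**Lemma 2.2.** *We have $x\in S(p)$ if and only if there are $\lambda\in B$ and $\mu\in\mathbb R^q_+$ with*
$$a_\lambda(z)+\nabla_xg(z)^T\mu=0,\qquad g(z)\le0,\qquad\langle\mu,g(z)\rangle=0 .$$

*Proof.* Let $x\in K(p)$. Then $x\in S(p)$ exactly when the convex set $f(x,K(p),p)+C$ misses $-\operatorname{int}C$. By separation, this means that some $\lambda\in B$ is nonnegative on that set, that is, $x$ minimizes $\langle\lambda,f(x,\cdot,p)\rangle$ on $K(p)$. Now apply the Karush–Kuhn–Tucker theorem. □

**Lemma 2.3** (Mirkil [15]; see also [10]). *A closed convex cone $T$ in a Euclidean space is polyhedral if and only if $MT$ is closed for every linear map $M$ of the space into itself. Equivalently, $T+L$ is closed for every subspace $L$.*

## 3. Second-order sensitivity of weak perturbation maps

Consider a vector program satisfying (A2). Its upper image and weak perturbation map are
$$F(p):=\psi(p,K(p))+C,\qquad W(p):=\operatorname{WMin}_CF(p).$$
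Let $\phi(p,y):=\min_{x\in K(p)}\sigma(\psi(p,x)-y)$. Then
$$\phi(p,y+se)=\phi(p,y)-s,\qquad\phi(p,y)\le\phi(p,y')+\sigma(y'-y).\tag{3.1}$$
Hence $\operatorname{gr}F=\{\phi\le0\}$ and $\operatorname{gr}W=\{\phi=0\}$. Slater's condition bounds the multipliers locally in $(p,y)$. So, locally and for a large $R$,
$$\phi(p,y)=\min_{x\in X}\Big[\sigma(\psi(p,x)-y)+R\sum_j\max\{g_j(p,x),0\}\Big].\tag{3.2}$$
The minimizers are locally bounded by strong convexity, so $\phi$ is locally Lipschitz.

Fix $(p_0,y_0)\in\operatorname{gr}W$ and $(p_1,y_1)\in\operatorname{gr}DW(p_0,y_0)$. All second-order derivatives in this section are taken at these data. Put
$$\phi_t(p,y):=t^{-2}\phi(p_0+tp_1+t^2p,\ y_0+ty_1+t^2y),$$
and let $\underline\phi$ and $\overline\phi$ be its lower and upper limits in $[-\infty,\infty]$ as $t\to0^+$.

**Proposition 3.1.** *The following statements are equivalent.*

(a) *$D^2W(p)=\operatorname{WMin}_CD^2F(p)$ for all $p$.*

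(b) *$F$ has a second-order proto-derivative.*

(c) *$F$ has a second-order semi-derivative.*

(d) *$\underline\phi=\overline\phi$.*

*Proof.* The functions $\phi_t$, $\underline\phi$ and $\overline\phi$ inherit (3.1). Replacing $(p,y)$ by a sequence converging to it changes $\phi_t$ by $o(1)$, and such an error can be removed by moving $y$ along $e$. By continuity in $t$, the cluster values of $\phi_t$ fill the interval $[\underline\phi,\overline\phi]$. Therefore
$$\operatorname{gr}D^2F=\{\underline\phi\le0\},\qquad\operatorname{gr}D^{2(\flat)}F=\operatorname{gr}D_l^2F=\{\overline\phi\le0\},\qquad\operatorname{gr}D^2W=\{\underline\phi\le0\le\overline\phi\}.$$
By (3.1), $\operatorname{WMin}_CD^2F(p)=\{y\mid\underline\phi(p,y)=0\}$. Thus (d) implies the other statements. If (d) fails, a translation along $e$ gives a point with $\underline\phi<0<\overline\phi$, and (a)–(c) fail there. □

The next lemma is a case of known expansions of optimal values, see [6, 16]. We include its short proof.

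**Lemma 3.2.** *Let $h_1,\dots,h_N$ be smooth functions of $(x,t)$, uniformly strongly convex in $x$. Then $v(t):=\min_x\max_ih_i(x,t)$ has an expansion $v(0)+tv_1+t^2v_2+o(t^2)$ as $t\to0^+$, with $v_1,v_2\in\mathbb R$.*

*Proof.* The minimizer $x_t$ is continuous in $t$. We may assume that $x_0=0$ and $v(0)=0$, and consider only indices with $h_i(0,0)=0$. All derivatives are taken at $(0,0)$.

Consider the linear program $v_1:=\min_u\max_i\nabla h_i(u,1)$. Its dual maximizes $\sum\theta_i\partial_th_i$ over probability vectors $\theta$ with $\sum\theta_i\nabla_xh_i=0$, and is feasible because $x_0$ is optimal. Let $U$ and $\Theta$ be the primal and dual solution sets, and put
$$Q(u):=\max_{\theta\in\Theta}\tfrac12\sum\theta_i\nabla^2h_i(u,1)^2 .$$
For $u\in U$, test with $x=tu+t^2w$ and minimize the coefficient of $t^2$ over $w$. Duality and complementary slackness give $v(t)\le tv_1+t^2Q(u)+o(t^2)$. On the other hand, for $\theta\in\Theta$,
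$$v(t)\ge tv_1+\tfrac12\sum\theta_i\nabla^2h_i(x_t,t)^2+o(|x_t|^2+t^2).$$
By strong convexity $x_t/t$ is bounded, and by the upper estimate its cluster points lie in $U$. The expansion follows with the finite number $v_2=\inf_UQ$. □

**Theorem 3.3.** *Let $Y$ be finite dimensional.*

(i) *If $C$ is polyhedral, then for every vector program satisfying* (A2)*, every point of $\operatorname{gr}W$ and every tangent direction,*
$$D^2W(p)=\operatorname{WMin}_CD^2F(p)\ne\emptyset\quad\text{for all }p.$$

(ii) *If $C$ is not polyhedral, there is an unconstrained quadratic vector program satisfying* (A2) *for which $D^2W$ and $D^2F$ have empty graphs at some point of $\operatorname{gr}W$ and in some tangent direction.*

*Proof.* (i) Since $B$ is a polytope, Lemma 3.2 applies to (3.2) along each parabola. Here $v(0)=v_1=0$, because $(p_1,y_1)$ is tangent to $\{\phi=0\}$. So $\underline\phi=\overline\phi$ is finite, and the claim follows from Proposition 3.1 and (3.1).

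(ii) By Lemma 2.3, there are a subspace $L$ and $b\in\operatorname{cl}(L+C)\setminus(L+C)$. Then $\inf_{\xi\in L}\sigma(\xi-b)=0$, and the infimum is not attained. By homogeneity, $\sigma\ge0$ on $L$.

Take $X=L$, $P=\mathbb R$ and $\psi(p,x):=x+\frac12|x|^2e-pb$. Then $\phi(0,0)=0$, and for $t>0$,
$$\phi(t,0)=\min_{\xi\in L}\big[\tfrac12t^2|\xi|^2+t\sigma(\xi-b)\big]=o(t).$$
Hence $(1,0)\in\operatorname{gr}DW(0,0)$. If $t^{-2}\phi(t,0)$ were bounded along a sequence $t_n\to0^+$, there would be bounded $\xi_n$ with $\sigma(\xi_n-b)\to0$, and the infimum would be attained. So $t^{-2}\phi(t,0)\to\infty$. Since $\phi$ is locally Lipschitz, $\underline\phi\equiv+\infty$, and both graphs are empty. □

## 4. Second-order sensitivity of solution maps

We first record a standard stability estimate.

**Lemma 4.1.** *Let $a:X\to X$ be continuous and strongly monotone with modulus $c$. Let $g_1,\dots,g_q$ be convex $C^1$ functions on $X$ with $g_j(\hat x)\le-\gamma<0$. Then the system*
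$$a(\bar x)+\nabla g(\bar x)^T\bar\mu=0,\qquad\bar\mu\ge0,\qquad g(\bar x)\le0,\qquad\langle\bar\mu,g(\bar x)\rangle=0$$
*is solvable, and each solution satisfies $\sum\bar\mu_j\le|a(\hat x)|^2/(4c\gamma)$. If $x\in X$ and $\mu\ge0$ satisfy*
$$|a(x)+\nabla g(x)^T\mu|\le\varepsilon,\qquad g_j(x)\le\varepsilon^2\ \text{ for all }j,\qquad\langle\mu,g(x)\rangle\ge-\varepsilon^2,\tag{4.1}$$
*then $|x-\bar x|\le\kappa\varepsilon$, where $\kappa$ depends only on $c$ and on the bound for $\bar\mu$.*

*Proof.* A continuous strongly monotone variational inequality is solvable, and Slater's condition provides multipliers. By convexity,
$$\gamma\sum\bar\mu_j\le\langle a(\bar x),\hat x-\bar x\rangle\le|a(\hat x)||\hat x-\bar x|-c|\hat x-\bar x|^2,$$
which gives the bound. Convexity also gives
$$c|x-\bar x|^2\le\varepsilon|x-\bar x|+\langle\mu-\bar\mu,g(\bar x)-g(x)\rangle\le\varepsilon|x-\bar x|+\Big(1+\sum\bar\mu_j\Big)\varepsilon^2,$$
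and the last assertion follows. □

**Theorem 4.2.** *Let $Y$ be finite dimensional. The following statements are equivalent.*

(a) *For every* (PEP) *satisfying* (A1) *and* (A2)*, with any $m,r,q$, the derivative $D^2S(z_0,z_1)$ has a nonempty graph for all $z_0\in\operatorname{gr}S$ and $z_1\in\operatorname{gr}DS(z_0)$.*

(b) *The same holds for every unconstrained quadratic vector program with one parameter that satisfies* (A2)*.*

(c) *Every proper face of $C$ is polyhedral, and $T_B^2(\lambda,\tau)\ne\emptyset$ for all $\lambda\in B$ and $\tau\in T_B(\lambda)$.*

*Proof.* Identify $Y$ and $Y^*$ with a Euclidean space. For $\lambda\in B$, the dual cone of $T_B(\lambda)\oplus\mathbb R\lambda=\operatorname{cl}(C^*+\mathbb R\lambda)$ is the proper face $C\cap\lambda^\perp$. Every proper face of $C$ is a face of one of these. So the first condition in (c) means that all cones $T_B(\lambda)$ are polyhedral. Clearly (a) implies (b).

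(b) ⇒ (c). Fix $\lambda_0\in B$ and a linear map $M:Y\to Y$. Every affine function on $B$ is the restriction of a linear one. Hence there is a quadratic $\psi$ on $\mathbb R\times Y\times Y$ such that, for $\lambda\in B$,
$$\langle\lambda,\psi(p,\xi,\eta)\rangle=\tfrac12(|\xi|^2+|\eta|^2)-\langle\xi,M(\lambda-\lambda_0)\rangle-p\langle\eta,\lambda-\lambda_0\rangle .$$
By Lemma 2.2,
$$S(p)=\{(M(\lambda-\lambda_0),\,p(\lambda-\lambda_0))\mid\lambda\in B\}.$$
Taking $p=t$ and $\lambda=\lambda_0+t\tau$ shows that $(1,M\tau,0)\in\operatorname{gr}DS(0)$ for $\tau\in\operatorname{cone}(B-\lambda_0)$. Tangent cones are closed, so $(1,b,0)\in\operatorname{gr}DS(0)$ for every $b\in\operatorname{cl}MT_B(\lambda_0)$. By (b), there are $t_n\to0^+$, $p_n=t_n+O(t_n^2)$ and $\lambda_n\in B$ with
$$M(\lambda_n-\lambda_0)=t_nb+O(t_n^2),\qquad p_n(\lambda_n-\lambda_0)=O(t_n^2).$$
The second relation shows that $(\lambda_n-\lambda_0)/t_n$ is bounded. The first then gives $b\in MT_B(\lambda_0)$. By Lemma 2.3, $T_B(\lambda_0)$ is polyhedral. When $M$ is the identity, the first relation gives $T_B^2(\lambda_0,b)\ne\emptyset$.

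(c) ⇒ (a). Put $z(t):=z_0+tz_1$. There are $t_n\to0^+$ and $(\pi_n,u_n)=o(t_n)$ with $z(t_n)+(\pi_n,u_n)\in\operatorname{gr}S$. Let $\lambda_n$ and $\mu_n$ be given by Lemma 2.2. The $\mu_n$ are bounded by Lemma 4.1.

Let $\gamma(t)$ be the Taylor polynomial of degree three of $g(z(t))$, and $G(t)$ that of degree one of $\nabla g(z(t))$. Then
$$g(z(t)+w)=\gamma(t)+G(t)w+O(t^4+|w|^2).\tag{4.2}$$

*Step 1: linearization.* Consider the problem in the unknown $u\in X$ with the operator $u+a_{\lambda_n}(z(t_n))$ and the constraints $\gamma(t_n)+G(t_n)(\pi_n,u)\le0$. Let $z_0=(p_0,x_0)$ and let $\hat x$ be a Slater point at $p_0$. By convexity, $\hat x-x_0$ is a Slater point of this problem, uniformly for large $n$.

By (4.2), the pair $(u_n,\mu_n)$ satisfies (4.1) with $\varepsilon=o(t_n)$. So the exact solution satisfies $\bar u_n=o(t_n)$ and has bounded multipliers $\bar\mu_n$. Passing to a subsequence, we assume that its active set is a fixed set $J$ and that
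$$\omega_n:=(\lambda_n,\bar\mu_n)\to\omega_0\in\mathcal M:=B\times\{\mu\ge0\mid\mu_j=0\text{ for }j\notin J\}.$$

*Step 2: the constraints.* At $t=t_n$, the system
$$\gamma_j(t)+G_j(t)w=0\quad(j\in J),\qquad\gamma_j(t)+G_j(t)w\le0\quad(j\notin J)\tag{4.3}$$
has a solution of size $o(t_n)$. Its solution of least norm equals $-G_I^T(G_IG_I^T)^{-1}\gamma_I$ for some set $I$ of independent rows, and is zero if $I$ is empty. We may take $I$ independent of $n$.

This formula defines a rational function $w(t)$ with $w(t_n)=o(t_n)$, so $w(t)=O(t^2)$. A rational function is identically zero or has a constant sign for small $t>0$. Hence $w(t)$ solves (4.3) for all small $t>0$.

*Step 3: the weights.* Define the linear map $\mathcal L(z)(\lambda,\mu):=a_\lambda(z)+\nabla_xg(z)^T\mu$, and write $\mathcal L(z(t))=\mathcal L_0+t\mathcal L_1+O(t^2)$. Step 1 gives $\mathcal L(z(t_n))\omega_n=o(t_n)$. Hence
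$$\mathcal L_0\omega_0=0,\qquad\mathcal L_0\frac{\omega_n-\omega_0}{t_n}\to-\mathcal L_1\omega_0 .$$
The cone $T_{\mathcal M}(\omega_0)$ is polyhedral, so its image under $\mathcal L_0$ is closed. Thus $\mathcal L_0\omega_1+\mathcal L_1\omega_0=0$ for some $\omega_1\in T_{\mathcal M}(\omega_0)$. By (c), there are $s_n\to0^+$ and $\omega_n'=\omega_0+s_n\omega_1+O(s_n^2)$ in $\mathcal M$.

Put $z_n':=z(s_n)+w(s_n)$. Then $\mathcal L(z_n')\omega_n'=O(s_n^2)$. By (4.2) and (4.3), $g_j(z_n')\le O(s_n^4)$ for all $j$, and $|g_j(z_n')|=O(s_n^4)$ for $j\in J$. Lemmas 4.1 and 2.2, with $\varepsilon=O(s_n^2)$, give $d(z_n',\operatorname{gr}S)=O(s_n^2)$. Therefore $d(z(s_n),\operatorname{gr}S)=O(s_n^2)$, which proves (a). □

**Example 4.3.** Let $C=\{(y_0,y)\in\mathbb R\times\mathbb R^N\mid y_0\ge\|y\|_s\}$, with $N\ge2$ and $1<s<\infty$. Its nonzero proper faces are rays, and $B$ is a copy of the unit ball for the conjugate exponent $s'$. For $s\le2$ this ball has a $C^2$ boundary, so (c) holds. For $s>2$ the distance from $(1,t,0,\dots,0)$ to the ball is of order $t^{s'}$, so (c) fails.

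Condition (c) also fails for positive semidefinite matrices of order at least three, and for the product of a nonpolyhedral cone with $\mathbb R_+$, because these cones have a nonpolyhedral proper face. For the Lorentz cone ($s=2$), second-order contingent derivatives of $S$ in tangent directions are never empty, while those of $W$ can be empty by Theorem 3.3.

## 5. Sensitivity analysis for arbitrary ordering cones

In this section $Y$ is any normed space, and we assume only (A1) and (A2′). Put
$$A(z):=\{a_\lambda(z)\mid\lambda\in B\},\qquad Z:=\Omega\cap\operatorname{gr}S=\{z\in\Omega\mid0\in A(z)\}.$$
The map $A$ is locally Lipschitz and has compact convex values in $X$. For $z\in Z$ let
$$\Lambda(z):=\{\lambda\in B\mid a_\lambda(z)=0\},\qquad N(z):=\{\nu\in X\mid\langle\nu,b\rangle\le0\text{ for all }b\in A(z)\}.$$

**Proposition 5.1.** *Let $z_0\in Z$. There is $\kappa>0$ such that*
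$$d(x,S(p))\le\kappa\,d(0,A(p,x))\quad\text{for all }(p,x)\text{ near }z_0.\tag{5.1}$$
*Moreover, $h\in\operatorname{gr}DS(z_0)$ if and only if $-\nabla a_\lambda(z_0)h\in\operatorname{cl}\operatorname{cone}A(z_0)$ for some $\lambda\in\Lambda(z_0)$. If this vector lies in $\operatorname{cone}A(z_0)$, then $d(0,A(z_0+th))=O(t^2)$ as $t\to0^+$.*

*Proof.* The pairs $(a_\lambda(z_0),\nabla a_\lambda(z_0))$ form a compact set. By (A2′), the inverses of $\nabla_xa_\lambda(z_0)$ are uniformly bounded when $|a_\lambda(z_0)|$ is small. For $z$ near $z_0$, choose $\lambda$ with $|a_\lambda(z)|=d(0,A(z))=O(|z-z_0|)$. The map
$$x'\mapsto x'-\nabla_xa_\lambda(z_0)^{-1}a_\lambda(p,x')$$
is $\frac12$-Lipschitz on a ball around $x_0$ that does not depend on $\lambda$. Iterating it from $x$ gives (5.1).

Suppose that $a_{\lambda_n}(z_0+t_nh_n)=0$, with $t_n\to0^+$ and $h_n\to h$. Then $a_{\lambda_n}(z_0)/t_n=-\nabla a_{\lambda_n}(z_0)h+o(1)$, and compactness gives the stated condition on $h$.

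Conversely, let $-\nabla a_\lambda(z_0)h=s\,a_{\lambda'}(z_0)$ with $s\ge0$ and $\lambda'\in B$. The weight $(1-st)\lambda+st\lambda'$ gives an element of $A(z_0+th)$ of size $O(t^2)$, so $h$ is tangent by (5.1). The general case follows because $\nabla a_\lambda(z_0)$ is onto and tangent cones are closed. □

Estimate (5.1) is Robinson metric regularity with $A$ in place of the gap map of [4]. It gives at once
$$D^2S(z_0,z_1)(p)=\{x\mid0\in D^2A(z_0,0,z_1,0)(p,x)\}.$$

We need two lemmas. Cubes are closed, $Q^*$ is the cube concentric with $Q$ with three times its side, and $\operatorname{diam}\emptyset=0$. The first lemma is a discrete form of the bounded variation of monotone maps, and rests on Minty's parametrization, see [2, 14].

**Lemma 5.2.** *There is $c=c(k)$ with the following property. For each $\theta=1/N$, where $N\ge2$ is an integer, there is $\tau\in(0,1]$ such that every set $G\subseteq[-1,2]^k\times\{\xi\in\mathbb R^k\mid|\xi|\le1\}$ with*
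$$\langle u'-u,\xi'-\xi\rangle\ge-\tau\quad\text{for all }(u,\xi),(u',\xi')\in G$$
*satisfies $\theta^k\sum_Q\operatorname{diam}G(Q^*)\le c\theta$. Here $Q$ runs over the $N^k$ grid subcubes of $[0,1]^k$, and $G(Q^*):=\{\xi\mid(u,\xi)\in G\text{ for some }u\in Q^*\}$.*

*Proof.* First let $\tau=0$. Enlarge $G$ to a maximal monotone subset of the given product. It is compact and has convex fibres over $[-1,2]^k$. The fibres are nonempty by the Debrunner–Flor theorem [7]: a monotone set with values in a compact convex set can be extended to any given point, with a value in that set. Hence the part of $G$ over each $Q^*$ is connected.

For two points of $G$,
$$|u'-u|^2+|\xi'-\xi|^2\le|(u'+\xi')-(u+\xi)|^2 .$$
So a maximal $\theta$-separated subset of $G$ has at most $c\theta^{-k}$ points. The open balls of radius $\theta$ around them cover $G$, and each meets the parts of $G$ over at most $c$ cubes $Q^*$. A connected set covered by $j$ such balls has diameter at most $2j\theta$. Summation gives the estimate.

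Now double the constant. If no $\tau>0$ worked, there would be compact counterexamples with $\tau\to0$. A Hausdorff limit of a subsequence is monotone, and each $\operatorname{diam}G(Q^*)$ is upper semicontinuous in $G$. This contradicts the case $\tau=0$. □

In what follows, $\Delta$ denotes the value at $u'$ minus the value at $u$. The next lemma requires neither continuity nor measurability.

**Lemma 5.3.** *Let $k,l\ge1$ and $0<\alpha<1$. There is $\delta>0$ with the following property. Let $U\subset\mathbb R^k$ be bounded, let $\varphi_i:U\to\mathbb R$ and $w_i,v_i:U\to\mathbb R^k$ be bounded, and put $V:=(w_1,\dots,w_l,v_1,\dots,v_l)$. Suppose that, for some $L\ge0$,*
$$\Delta\varphi_i-\langle w_i(u),\Delta u\rangle\le\langle\Delta v_i,\Delta u\rangle+\delta|\Delta V||\Delta u|+L|\Delta u|^2\tag{5.2}$$
*for all $u,u'\in U$ and $i=1,\dots,l$. Then, for almost every $u\in U$, we have $|\Delta V|=O(|\Delta u|^\alpha)$ as $u'\to u$ in $U$.*

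*Proof.* Constants $c$ depend only on $k$ and $l$. Put
$$\xi_i:=2v_i-w_i,\qquad T_i(u,u'):=\Delta\varphi_i-\tfrac12\langle w_i(u)+w_i(u'),\Delta u\rangle .$$
Since $T_i$ is antisymmetric, (5.2) for both orders of $u,u'$ gives
$$|T_i(u,u')|\le\tfrac12\langle\Delta\xi_i,\Delta u\rangle+\delta|\Delta V||\Delta u|+L|\Delta u|^2.\tag{5.3}$$

Let $\theta=1/N$, to be chosen below, and let $\tau$ be given by Lemma 5.2. We use the nested grids of cubes of side $\theta^j$. For such a cube $Q$, of side $s$, put
$$a(Q):=\operatorname{diam}V(U\cap Q^*),\qquad b(Q):=\sum_i\operatorname{diam}\xi_i(U\cap Q^*),\qquad\eta(Q):=\delta a(Q)+Ls .$$
Call $Q$ *good* if $\operatorname{cl}U$ fills more than half of its volume. The letter $Q'$ denotes a child of $Q$ in the next grid.

*Step 1.* We claim that, for good $Q$,
$$a(Q')\le c\big(\theta a(Q)+b(Q)+\eta(Q)\big).\tag{5.4}$$
A thin slab fills less than half of $Q$. So we can choose $u_0,\dots,u_k\in U\cap Q^*$, each at distance at least $s/c$ from the affine hull of its predecessors. The matrix with columns $(u_j-u_0)/s$ then has an inverse of norm at most $c$.

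For $u\in U\cap Q^*$, direct expansion gives
$$\langle w_i(u)-w_i(u_0),u_j-u_0\rangle-\langle w_i(u_j)-w_i(u_0),u-u_0\rangle=-2\big[T_i(u_0,u)+T_i(u,u_j)+T_i(u_j,u_0)\big].$$
By (5.3), the right side is at most $cs(b(Q)+\eta(Q))$ in absolute value. Subtracting these identities at two points $u,u'\in U\cap(Q')^*$, we get
$$|\langle\Delta w_i,u_j-u_0\rangle|\le cs\big(\theta a(Q)+b(Q)+\eta(Q)\big),\qquad j=1,\dots,k.$$
This bounds $\Delta w_i$. Since $v_i=(\xi_i+w_i)/2$, (5.4) follows.

*Step 2.* By (5.3), $\langle\Delta\xi_i,\Delta u\rangle\ge-cs\,\eta(Q)$ on $U\cap Q^*$. Rescale $Q$ to the unit cube, subtract from $\xi_i$ one of its values, and divide it by $b(Q)+c\eta(Q)/\tau$. Lemma 5.2 gives
$$\theta^k\sum_{Q'}b(Q')\le c\theta\big(b(Q)+\eta(Q)/\tau\big).\tag{5.5}$$
If $b(Q)=0$, this estimate is trivial.

*Step 3.* Put $\Phi:=\theta a+b$. By (5.4) and (5.5), there is $c_1=c_1(k,l)$ such that, for good $Q$,
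$$\theta^k\sum_{Q'}\Phi(Q')\le c_1\theta\big(\Phi(Q)+\eta(Q)/\tau\big).$$
Fix $\beta\in(\alpha,1)$, choose $\theta$ with $2c_1\theta\le\theta^\beta$, and set $\delta:=\theta\tau$. Then
$$\theta^k\sum_{Q'}\Phi(Q')\le\theta^\beta\Phi(Q)+c_1Ls/\tau.\tag{5.6}$$

Fix $j_0$. For $j\ge j_0$, let $\mathcal G_j$ consist of the good cubes of side $\theta^j$ whose ancestors of side at most $\theta^{j_0}$ are all good. Their total volume is bounded in $j$. By (5.6), the numbers $\Sigma_j:=\sum_{Q\in\mathcal G_j}\theta^{jk}\Phi(Q)$ satisfy $\Sigma_{j+1}\le\theta^\beta\Sigma_j+O(\theta^j)$. Hence $\Sigma_j=O(\theta^{\beta j})$.

The cubes of $\mathcal G_j$ with $\Phi(Q)>\theta^{\alpha j}$ therefore have total volume $O(\theta^{(\beta-\alpha)j})$. By the Borel–Cantelli lemma, almost every point lies in only finitely many of them, for every $j_0$.

Almost every $u\in U$ is also a density point of $\operatorname{cl}U$, so all small cubes containing it are good. For these cubes $a(Q)=O(\theta^{\alpha j})$. Since $Q^*$ contains the ball of radius $\theta^j$ around $u$, the lemma follows. □

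For $0\le l\le m$ define the stratum
$$Z_l:=\{z\in Z\mid\dim N(z)=l\}.$$
For $z\in Z_l$ and $\lambda\in\Lambda(z)$, let
$$\Pi_\lambda(z):=\{h\in P\times X\mid\nabla a_\lambda(z)h\in N(z)^\perp\}.$$
By (A2′) and Proposition 5.1, this is a subspace of dimension $r+m-l$ contained in $\operatorname{gr}DS(z)$.

**Theorem 5.4.** *Assume* (A1) *and* (A2′)*, and let $0<\alpha<1$. For $1\le l\le m$ put $k:=r+m-l$.*

(i) *The stratum $Z_l$ is covered by countably many $k$-dimensional Lipschitz graphs. Up to an $\mathcal H^k$-null set, it is covered by countably many $k$-dimensional $C^{1,\alpha}$ graphs.*

(ii) *For $\mathcal H^k$-almost every $z=(p,x)\in Z_l$ and every $\lambda\in\Lambda(z)$,*
$$d(x+x_1,S(p+p_1))=O(|h|^{1+\alpha})\quad\text{as }h=(p_1,x_1)\to0\text{ in }\Pi_\lambda(z).$$

(iii) *Up to an $\mathcal H^{r+m-1}$-null set, $\Omega\cap\partial(\operatorname{gr}S)$ is covered by countably many $C^{1,\alpha}$ hypersurfaces. At $\mathcal H^{r+m-1}$-almost every point $(p,x)$ of this boundary, every $(p_1,x_1)\in\operatorname{gr}DS(p,x)$ satisfies*
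$$d(x+tx_1,S(p+tp_1))=O(t^{1+\alpha})\quad\text{as }t\to0^+.$$

By taking a sequence $\alpha\to1$, the null sets in these statements can be chosen independent of $\alpha$.

*Proof. Step 1: decomposition.* For each $z\in Z_l$ choose $\lambda(z)\in\Lambda(z)$, taking one that violates the estimate in (ii) if there is one. Put $H(z):=\nabla a_{\lambda(z)}(z)$ and $\Pi(z):=\Pi_{\lambda(z)}(z)$.

Choose a coordinate projection $\pi:X\to\mathbb R^l$ that is injective on $\operatorname{span}N(z)$. The cone $\pi N(z)$ has interior points. So there are independent vectors $\nu_1(z),\dots,\nu_l(z)\in N(z)$ whose images under $\pi$ are rational. There are countably many possibilities for $\pi$ and these images, and we may restrict attention to the points that share one of them.

Fix such a point $z_0$. Let $E$ consist of those points whose data $(z,H(z),\nu_1(z),\dots,\nu_l(z))$ lie in a small ball around the data of $z_0$. By the Lindelöf property, it suffices to prove (i) and (ii) on $E$ for one positive radius, which may depend on $z_0$ and $\alpha$. Below, $L$ denotes constants that stay bounded as the radius shrinks, and $\varepsilon$ denotes positive constants that tend to zero with it.

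For $z,z'\in E$ we have $a_{\lambda(z)}(z')\in A(z')$ and $\nu_i(z')\in N(z')$. Taylor's formula gives
$$\langle\nu_i(z'),H(z)(z'-z)\rangle\le L|z'-z|^2.\tag{5.7}$$

*Step 2: coordinates.* For a vector $h\in P\times X$, let $h^u$ be its orthogonal projection onto $\Pi(z_0)\cong\mathbb R^k$. Let $h^\varphi\in\mathbb R^l$ have the components $\langle\nu_i(z_0),H(z_0)h\rangle$. Then $u:=(z-z_0)^u$ and $\varphi:=(z-z_0)^\varphi$ are affine coordinates.

Applying (5.7) in both orders gives $|\Delta\varphi|\le\varepsilon|\Delta z|$. Hence
$$|\Delta\varphi|+|\Delta z-\Delta u|\le\varepsilon|\Delta u|.\tag{5.8}$$
Thus $E$ is a Lipschitz graph over a bounded set $U\subset\mathbb R^k$, and we regard all data as functions on $U$.

For $z\in E$ we can write
$$\big(\langle\nu_i(z),H(z)h\rangle\big)_{i=1}^l=\Gamma(z)\big(h^\varphi-w(z)h^u\big),\tag{5.9}$$
with matrices satisfying $|\Gamma(z)-I|\le\varepsilon$ and $|w(z)|\le\varepsilon$. In particular, $\Pi(z)=\{h\mid h^\varphi=w(z)h^u\}$. Let $w_i$ be the rows of $w$, and put
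$$v_i(z):=-\big(H(z_0)^T\nu_i(z)\big)^u,\qquad V:=(w_1,\dots,w_l,v_1,\dots,v_l).$$
Since $H(z_0)\Pi(z_0)=N(z_0)^\perp$, the kernel of $\nu\mapsto(H(z_0)^T\nu)^u$ is $\operatorname{span}N(z_0)$. The differences $\Delta\nu_i$ lie in $\ker\pi$, which meets this kernel only at zero. Therefore
$$|\Delta\nu_i|\le L|\Delta v_i|.\tag{5.10}$$

*Step 3: proof of* (i). Put $R(z,z'):=\Delta\varphi-w(z)\Delta u$. By (5.7) and (5.9),
$$(\Gamma(z)R(z,z'))_i\le-\langle\Delta\nu_i,H(z)\Delta z\rangle+L|\Delta z|^2 .$$
Using (5.8) and (5.10), we obtain
$$R_i(z,z')\le\langle\Delta v_i,\Delta u\rangle+\varepsilon|R(z,z')|+\varepsilon|\Delta V||\Delta u|+L|\Delta u|^2.\tag{5.11}$$
Since $R(z,z')+R(z',z)=\Delta w\,\Delta u$, inequality (5.11) with $z,z'$ exchanged bounds $R_i(z,z')$ from below. Absorbing the terms $\varepsilon|R|$ gives
$$|R(z,z')|+|R(z',z)|\le L(|\Delta V|+|\Delta u|)|\Delta u|.\tag{5.12}$$

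Insert (5.12) into (5.11). For a small enough radius this is (5.2), with the number $\delta$ of Lemma 5.3. Since $U$ and $V$ are bounded, for almost every $u\in U$ there is then an integer $M$ such that
$$|\Delta V|\le M|\Delta u|^\alpha,\qquad|R(z,z')|+|R(z',z)|\le M|\Delta u|^{1+\alpha}\quad\text{for all }u'\in U.\tag{5.13}$$
On the set where (5.13) holds with a given $M$, the pair $(\varphi,w)$ is a Whitney field of class $C^{1,\alpha}$. It extends to the closure of that set, and then to a $C^{1,\alpha}$ map on $\mathbb R^k$ by Whitney's extension theorem ([18], Chap. VI). Null subsets of $U$ correspond to $\mathcal H^k$-null subsets of $E$. This proves (i).

*Step 4: proof of* (ii). Let $z\in E$ satisfy (5.13), and let its coordinate $u$ be a density point of $\operatorname{cl}U$. Take $h\in\Pi(z)$ with $\rho:=|h|$ small, and let $e_1,\dots,e_k$ be an orthonormal basis of $\Pi(z_0)$. By density, there are points $z_j^\pm\in E$ with coordinates $u+h^u\mp\rho e_j+o(\rho)$.

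Let $z'=z_j^\pm$ and $y:=z+h-z'$. Then $y^u=\pm\rho e_j+o(\rho)$, and by (5.13),
$$y^\varphi-w(z')y^u=R(z',z)+(w(z)-w(z'))h^u=O(\rho^{1+\alpha}).$$
Consider the vectors
$$b_j^\pm:=a_{\lambda(z')}(z+h)=H(z')y+O(\rho^2)\in A(z+h).$$
Formula (5.9) gives $\langle\nu_i(z'),b_j^\pm\rangle=O(\rho^{1+\alpha})$. Also $\nu_i(z')-\nu_i(z)=O(\rho^\alpha)$ by (5.10) and (5.13). Hence
$$\langle\nu_i(z),b_j^\pm\rangle=O(\rho^{1+\alpha}),\qquad i=1,\dots,l.\tag{5.14}$$

For small $\rho$, the vectors $b_j^\pm/\rho$ are within $\varepsilon$ of $\pm H(z_0)e_j$. The convex hull of the latter vectors is a neighbourhood of zero in $N(z_0)^\perp$. So, if the radius is small, some convex combination $b$ of the $b_j^\pm$ has zero projection onto $N(z_0)^\perp$. That is,
$$b\in A(z+h)\cap\operatorname{span}N(z_0).$$
The $\nu_i(z)$ are close to the basis $\nu_i(z_0)$ of this span, so (5.14) gives $|b|=O(\rho^{1+\alpha})$. By (5.1), the estimate in (ii) holds for $\lambda(z)$. By the choice of $\lambda(z)$, it holds for every $\lambda\in\Lambda(z)$.

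*Step 5: proof of* (iii). The set $Z$ is closed in $\Omega$. If $z\in Z_0$, then $0\in\operatorname{int}A(z)$, so $z\in\operatorname{int}Z$. By (i), the strata with $l\ge2$ are $\mathcal H^{r+m-1}$-null. Only $Z_1$ remains, and (i) gives the covering.

For $z\in Z_1$, the cone $\operatorname{cl}\operatorname{cone}A(z)$ is the polar of $N(z)$, so it is a half-space or a hyperplane. Each of its vectors is either orthogonal to $N(z)$, or is interior to it and therefore belongs to $\operatorname{cone}A(z)$. The estimate follows from (ii) in the first case and from Proposition 5.1 in the second. □

The following example shows that $\alpha=1$ is impossible, even under (A2) and with quadratic data.

**Example 5.5.** We start from the Weierstrass function $\zeta(u):=\sum_{j\ge0}2^{-j}\sin(2^ju)$, which belongs to Zygmund's class [21]. Put
$$\varphi(u):=\int_0^u\exp(2\zeta(s))\,ds,\qquad c_t(u):=\sum_{j\ge0,\ 2^jt\le1}\cos(2^ju).$$
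Splitting the series at $2^jt=1$ gives $\zeta(u+s)-\zeta(u)=s\,c_t(u)+O(t)$, uniformly in $u$ and in $0\le s\le t\le2\pi$. Since $(tc_t)^2=O(t)$, it follows that
$$\frac{\varphi(u+t)-\varphi(u)}{t}=\varphi'(u)\big(1+t\,c_t(u)+O(t)\big).\tag{5.15}$$

The number $\exp(\zeta(u)+\zeta(u+t))$ has the same expansion, and both quantities are bounded away from zero. So their ratio lies between $\exp(-Mt)$ and $\exp(Mt)$ for some $M>0$. With $\chi(u):=\exp(\zeta(u)-Mu)$, this gives
$$\varphi(u)-\varphi(u')\ge\exp(\zeta(u')+Mu')\,\chi(u)(u-u')\quad\text{for all }u,u'\in[0,2\pi].\tag{5.16}$$

In $Y=\mathbb R^4$, let
$$B:=\operatorname{conv}\{(1,\chi(u),u\chi(u),\varphi(u)+s)\mid0\le u\le2\pi,\ 0\le s\le1\},$$
and let $C$ be the set of $y$ with $\langle\lambda,y\rangle\ge0$ for all $\lambda\in B$. The points $(\chi(u),u\chi(u))$ with $u=0,\pi,2\pi$ are not collinear, so $B$ is three-dimensional. Hence $C$ is pointed, $e=(1,0,0,0)$ is interior to it, and $B$ is its dual base.

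Consider the unconstrained vector program with $p\in\mathbb R$, $x=(\xi,\eta)\in\mathbb R^2$ and
$$\psi(p,x):=\big(\tfrac12\eta^2,\ \tfrac12(\xi+p)^2,\ -(\xi+p),\ -\eta\big).$$
It satisfies (A2), and $S(p)=\{(\lambda_3/\lambda_2-p,\ \lambda_4)\mid\lambda\in B\}$. By (5.16), every $\lambda\in B$ satisfies
$$\lambda_4-\varphi(u')\ge\exp(\zeta(u')+Mu')(\lambda_3-u'\lambda_2).$$
Taking $u'=\lambda_3/\lambda_2$ shows that $\eta\ge\varphi(\xi+p)$ on $\operatorname{gr}S$. The generators of $B$ show that $\operatorname{gr}S$ coincides with this epigraph near each point of the surface
$$\Sigma:=\{(p,\xi,\eta)\mid\eta=\varphi(\xi+p),\ 0<\xi+p<2\pi\}.$$

The law of the iterated logarithm for lacunary series [20] states that, for almost every $u$ and for both signs,
$$\limsup_{n\to\infty}\frac{\pm\sum_{j\le n}\cos(2^ju)}{\sqrt{n\log\log n}}=1 .$$
For such $u$, by (5.15), the quotient $t^{-2}(\varphi(u+t)-\varphi(u)-t\varphi'(u))$ is unbounded above and below as $t\to0^+$. Take $z_0=(p_0,x_0)\in\Sigma$ with $\xi_0+p_0=u$, and the tangent direction $z_1$ given by $p_1=1$ and $x_1=(0,\varphi'(u))$. Since $\varphi$ is Lipschitz,
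$$\limsup_{t\to0^+}\frac{d(x_0+tx_1,S(p_0+t))}{t^2\sqrt{\log(1/t)}}=\infty,$$
and for every $p$,
$$D^2S(z_0,z_1)(p)=\mathbb R^2,\qquad D^{2(\flat)}S(z_0,z_1)(p)=\emptyset .$$
So the quadratic estimate and second-order proto-differentiability both fail at almost every point of $\Sigma$.

Finally, no $C^{1,1}$ surface contains a part of $\Sigma$ of positive area. Otherwise the tangent planes of the two surfaces would agree almost everywhere on that part. By Fubini's theorem, $\varphi'$, and hence $\zeta$, would be Lipschitz on a set of positive measure. At a density point $u$ of this set, the formula $\zeta(u+t)-\zeta(u)=t(c_t(u)+O(1))$ would make $c_t(u)$ bounded, because $c_t$ changes by at most one when $t$ changes by a factor of at most two. This contradicts the law of the iterated logarithm.

## 6. Conclusions

For smooth cone-convex problems with nonsingular scalarizations, and away from active constraints, first-order predictions are accurate to every order below two at almost every boundary point, whatever the ordering cone. Order two can fail almost everywhere on a piece of the boundary. For strongly monotone problems and finite-dimensional cones, Theorems 3.3 and 4.2 identify the cones for which second-order contingent derivatives in tangent directions are always nonempty.

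The exact loss at order two remains open. Our results place the worst almost-everywhere error between $t^2\sqrt{\log(1/t)}$ and $t^{2-\varepsilon}$. We have also not treated the almost-everywhere behaviour at solutions with active constraints, or bifunctions that are themselves set-valued.
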